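\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\begin{frontmatter}

\title{Short Proofs of Approximation Schemes for Multitasking Scheduling with Shared Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In multitasking scheduling with shared processing, a machine gives only a fraction of its capacity, the sharing ratio, to its primary jobs, and this fraction changes over time. Fu, Huo and Zhao obtained a fully polynomial time approximation scheme for the total completion time on a constant number of machines, provided that the sharing ratios of all machines but one have a positive constant lower bound. We give a short proof of this theorem, with a smaller running time. The proof follows a single quantity, the cost of the best completion of a partial schedule, and needs a single exchange inequality. We also treat a constant number of machines of which at least one has such a lower bound. For this case we give a short proof of their scheme for the makespan, and we answer their question by giving a polynomial time approximation scheme for the total completion time.
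\end{abstract}

\end{frontmatter}

\section{Introduction}

A service team seldom has all of its members free for its main work. Meetings, maintenance and breaks occupy some of them at times that are fixed in advance, while the others carry on. Hall, Leung and Li \cite{hll16} modeled such a team as a machine whose capacity is shared between routine jobs and primary jobs. Fu, Huo and Zhao \cite{fhz22} extended the model to parallel machines with varying shares. Their most involved result, which we take as their main theorem, is an approximation scheme for the total completion time. The purpose of this paper is to prove it simply.

\subsection{Problem Definition}

There are $m\ge 2$ machines $M_1,\ldots,M_m$ and $n\ge 2$ primary jobs, all available at time $0$. Job $j$ has processing time $p_j\ge 1$ and must run on one machine without preemption. Let $P=\sum_j p_j$. Machine $M_i$ carries $k_i$ routine jobs, and $\tilde n=\sum_i k_i$. They divide its time axis into $O(k_i+1)$ intervals, given in sorted order. In the $k$-th interval, $M_i$ works on primary jobs at rate $e_{i,k}\in(0,1]$, the \emph{sharing ratio}.

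We assume that $e_{i,k}\ge e_0$ on the first $m_1\ge1$ machines, where $e_0\in(0,1]$ is a constant. Following \cite{fhz22}, the two problems are written $P_m, e_{i\le m_1,k}\ge e_0\mid\mid C_{\max}$ and $P_m, e_{i\le m_1,k}\ge e_0\mid\mid\sum C_j$. Their optimal values are $C^*_{\max}$ and $\OPT$, respectively. In running times, $m$ is a constant, and arithmetic operations, including floors and logarithms, have unit cost. We write $\log$ for $\log_2$.

Idle time never helps, so we exclude it. The \emph{load} $P_i(S)$ is the total processing time on $M_i$ in a schedule $S$. The \emph{position} of a job is the total processing time of that job and its predecessors on its machine. A job at position $x$ on $M_i$ completes at $F_i(x)$, the time at which $M_i$ has done $x$ units of primary work. Each $F_i$ is increasing, $F_i(0)=0$, and the bounds on the sharing ratios give, for $x,y\ge0$,
\begin{equation}\label{eq:F}
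F_i(x)\ge x\quad(i\le m),\qquad\quad F_i(x+y)\le F_i(x)+\frac{y}{e_0}\quad(i\le m_1).
\end{equation}

\subsection{Literature Review}

Hall et al.\ \cite{hll16} showed that the Shortest Processing Time first (SPT) rule minimizes the total completion time in their single machine model. For two or more machines with unrestricted sharing ratios, Fu et al.\ \cite{fhz22} showed that neither objective can be approximated unless $\mathrm{P}=\mathrm{NP}$. They gave approximation schemes for the makespan when $m_1\ge1$ (their Theorem~11) and for the total completion time when $m_1=m-1$ (their Theorem~15). We refer to the arXiv version throughout. The running time stated for the second scheme is
\begin{equation}\label{eq:old}
O\left(n\log n+n(m+\tilde n)\left(\frac{36n^2}{\epsilon^2e_0^2}\,\log P\,\log\frac{nP}{e_0}\right)^{m}\right).
\end{equation}
Their proof compares the partial schedules that survive pruning with the prefixes of a fixed optimal schedule. It maintains three families of inequalities, on the load and the cost of each machine, and distinguishes cases by the machine that receives the next job. Their streaming scheme \cite{fhz22c}, for $m_1=m$, is analyzed in the same manner. In \cite{fhz22b} they gave another makespan scheme, based on the total capacity of the machines.

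The general techniques that we use are known. Pruning the states of a dynamic program goes back to Ibarra and Kim \cite{ik75} and Sahni \cite{s76}, and was made systematic by Woeginger \cite{w00}. Keeping one criterion exact while approximating the others is studied by Herzel et al.\ \cite{hbrtv19}. Measuring the loss of each stage in the optimal cost-to-go is standard in approximate dynamic programming; see Halman et al.\ \cite{hklos14}. For the view of varying speed as a cost function of the work done, see Megow and Verschae \cite{mv18}. Enumerating the assignments of the largest jobs is due to Graham \cite{g69}.

\subsection{New Contribution}

Our main contribution is the proof of Theorem~\ref{thm:main}, the scheme for the total completion time when $m_1=m-1$. We keep the idea of \cite{fhz22} of extending partial schedules in SPT order and preferring, among similar ones, the smallest load on $M_m$. However, we never compare a partial schedule with a prefix of an optimal one. We compare a pruned schedule only with the schedule that replaces it. The three invariants then become one, and no error in the loads is carried from one iteration to the next. The proof also shows that only $m$ numbers per schedule need to be rounded, rather than $2m$. This lowers the base of the $m$-th power in \eqref{eq:old} to $\frac{4n}{\epsilon e_0}\log\frac{nP}{e_0}$.

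We add two results for any $m_1\ge1$, neither of which is needed for the main proof. Theorem~\ref{thm:makespan} establishes the makespan scheme of \cite{fhz22}, with a slightly better ratio, by one averaging step. Theorem~\ref{thm:general} gives a polynomial time approximation scheme for the total completion time on a constant number of machines. This covers the case $m_1\le m-2$ left open in \cite{fhz22}.

Section~2 deals with the makespan and Section~3 with the total completion time. The two sections can be read independently. Section~4 concludes.

\section{Makespan Minimization}

The following scheme is that of \cite{fhz22}. It places the large jobs by enumeration and the others greedily.

\medskip
\noindent{\bf Algorithm 1}

\smallskip
\noindent{\bf Input:} An instance and an integer $d$ with $1\le d<n$.

\noindent{\bf Output:} A schedule of all the jobs.

\noindent{\bf Steps:}
\begin{enumerate}
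\item Call the $d$ longest jobs large and the others small.
\item For every assignment of the large jobs to the machines, append the small jobs one by one, each to a machine on which it completes earliest.
\item Return the best schedule found.
\end{enumerate}

\begin{theorem}\label{thm:makespan}
For $P_m, e_{i\le m_1,k}\ge e_0\mid\mid C_{\max}$ with $m_1\ge1$, Algorithm~1 returns a schedule of makespan at most $\bigl(1+\frac{m(m-1)}{d\,e_0m_1}\bigr)C^*_{\max}$ in time $O\bigl(\tilde n+n+m^d(n-d)(m+\sum_i\log(k_i+1))\bigr)$.
\end{theorem}

\begin{proof}
Consider the run that assigns the large jobs as an optimal schedule $S^*$ does. These jobs complete by $C^*_{\max}$. Let $S$ be the schedule just before a small job $j$ is placed, and let $x_i=P_i(S)+p_j-P_i(S^*)$. Since $\sum_iP_i(S)+p_j\le P$, we have $\sum_i x_i\le(m-1)p_j$.

If some $x_i\le0$, then $j$ can complete on $M_i$ by $C^*_{\max}$. Otherwise $0<x_i\le(m-1)p_j/m_1$ for some $i\le m_1$, and by \eqref{eq:F}, job $j$ can complete on $M_i$ by $C^*_{\max}+x_i/e_0$. The ratio follows from $d\,p_j\le P\le mC^*_{\max}$.

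Step~1 takes $O(n)$ time by linear selection. Once the breakpoints of all $F_i$ are tabulated in $O(m+\tilde n)$ time, each of the $m^d(n-d)$ placements takes one binary search per machine.
\end{proof}

Thus $d=\lceil m(m-1)/(\epsilon e_0m_1)\rceil$ gives the ratio $1+\epsilon$. If this value is at least $n$, we enumerate the assignments of all the jobs.

\section{Total Completion Time Minimization}

Index the jobs so that $p_1\le\cdots\le p_n$. Sorting the jobs of a machine by index minimizes the position of its $r$-th job for every $r$. Since $F_i$ is increasing, an optimal schedule can therefore be built by appending the jobs $1,\ldots,n$ in turn to suitable machines. We write $\sigma(S)$ for the total completion time, or \emph{cost}, of the jobs in a partial schedule $S$.

\subsection{Approximation Scheme for $m_1=m-1$}

Given $\delta>0$, the \emph{key} of $S$ is obtained by applying $\lfloor\log_{1+\delta}(\cdot)\rfloor$ to each of the $m$ numbers
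\[
P_1(S),\ \ldots,\ P_{m-1}(S),\ \sigma(S),
\]
where $0$ is mapped to $-\infty$. The algorithm keeps one schedule per key.

\medskip
\noindent{\bf Algorithm 2}

\smallskip
\noindent{\bf Input:} An instance with $m_1=m-1$, and $\epsilon\in(0,1]$.

\noindent{\bf Output:} A schedule of cost at most $(1+\epsilon)\OPT$.

\noindent{\bf Steps:}
\begin{enumerate}
\item Sort the jobs. Set $\delta=\frac{\epsilon e_0}{2n}$, and let $U_0$ consist of the empty schedule.
\item For $j=1,\ldots,n$, form $U_j$ as follows.
\begin{enumerate}
\item Extend each schedule of $U_{j-1}$ by appending job $j$ in all $m$ ways.
\item Discard the extensions of cost greater than $2nP/e_0$.
\item For each key that still occurs, keep one extension with the smallest load on $M_m$.
\end{enumerate}
\item Return a cheapest schedule in $U_n$.
\end{enumerate}

For a schedule $S$ of the first $j$ jobs, let $V(S)$ be the smallest cost of a full schedule obtained from $S$ by appending the jobs $j+1,\ldots,n$ in turn. This quantity is used only in the analysis. Let $\rho=1+\delta/e_0$.

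\begin{lemma}\label{lem:exchange}
If two schedules $S,S'$ of the first $j$ jobs have the same key and $P_m(S')\le P_m(S)$, then $V(S')\le\rho V(S)$.
\end{lemma}

\begin{proof}
Take a best completion of $S$, and complete $S'$ by sending each remaining job to the same machine. The first $j$ jobs cost $\sigma(S')\le(1+\delta)\sigma(S)\le\rho\,\sigma(S)$. A remaining job on $M_i$ moves from a position $x\ge P_i(S)$ to the position $x+P_i(S')-P_i(S)$. If $i=m$, it completes no later than before. If $i<m$, it moves forward by at most $\delta P_i(S)\le\delta x$, so by \eqref{eq:F} it completes by $F_i(x)+\delta x/e_0\le\rho F_i(x)$. Now sum over the jobs.
\end{proof}

\begin{theorem}\label{thm:main}
For $P_m, e_{i\le m-1,k}\ge e_0\mid\mid\sum C_j$ and $\epsilon\in(0,1]$, Algorithm~2 returns a schedule of cost at most $(1+\epsilon)\OPT$ in time
\[
O\bigl(n\log n+n(m+\tilde n)K^m\bigr),\qquad\text{where } K=\frac{4n}{\epsilon e_0}\log\frac{nP}{e_0}.
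\]
In particular, it runs within the bound \eqref{eq:old}.
\end{theorem}

\begin{proof}
We have $\rho^n\le\exp(\epsilon/2)\le1+\epsilon\le2$, and putting all jobs on $M_1$ shows that $\OPT\le nP/e_0$. We claim that
\[
U_j\text{ contains a schedule with }V\le\rho^j\,\OPT .
\]
For $j=0$, the empty schedule has $V=\OPT$. Suppose that the claim holds for $j-1$. Appending job $j$ as in a best completion leaves $V$ unchanged, so Step~2(a) produces a schedule $S$ with $V(S)\le\rho^{j-1}\OPT$. It passes Step~2(b), since $\sigma(S)\le V(S)\le2nP/e_0$. By Lemma~\ref{lem:exchange}, the schedule kept for its key in Step~2(c) has $V\le\rho^j\OPT$. This proves the claim. For $j=n$ we have $V=\sigma$, and the ratio follows.

For the running time, after Step~2(b) each number that enters a key is $0$ or lies in $[1,2nP/e_0]$. Since $\log(1+\delta)\ge\delta$, each entry of a key takes at most $2+\delta^{-1}\log(2nP/e_0)\le K$ values. Hence $U_j$ fits in a table of size at most $K^m$, indexed by keys. We store a schedule as its loads, its cost and a pointer to its predecessor. Its $m$ extensions require one evaluation of each $F_i$, which takes $O(m+\tilde n)$ time in total. Summing over the $n$ iterations and adding the time for sorting gives the bound.
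\end{proof}

\paragraph{The original algorithm}
Algorithm2 of \cite{fhz22} uses $\delta=\epsilon e_0/(6n)$, omits Step~2(b), and rounds the load and the cost of each machine separately. Equality of these $2m$ rounded values still gives $P_i(S')\le(1+\delta)P_i(S)$ and $\sigma(S')\le(1+\delta)\sigma(S)$, which is all that Lemma~\ref{lem:exchange} takes from the key. Our proof therefore gives the ratio $1+\epsilon$ for that algorithm as well. The count of schedules in \cite{fhz22} bounds the cost on every machine by $nP/e_0$, which can fail on a very slow $M_m$. This is the reason for Step~2(b). With that step added, counting the longer keys as above gives \eqref{eq:old}.

\subsection{Approximation Scheme for $m_1\ge1$}

Step~2(c) protects the load of only one machine. When several machines have arbitrary sharing ratios, we instead round the small jobs down and solve the rounded instance exactly. We then make room for the lost work by moving a few small jobs to $M_1$.

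\medskip
\noindent{\bf Algorithm 3}

\smallskip
\noindent{\bf Input:} An instance with $m_1\ge1$, and $\epsilon\in(0,1]$.

\noindent{\bf Output:} A schedule of cost at most $(1+\epsilon)\OPT$.

\noindent{\bf Steps:}
\begin{enumerate}
\item Sort the jobs and set $d=\lceil4m^2/(\epsilon e_0)\rceil$. If $n\le d$, try all assignments and return the best.
\item Set $s=n-d$ and $\Delta=p_s/n^2$. Call the jobs $1,\ldots,s$ small, and round their processing times down to multiples of $\Delta$ (possibly $0$).
\item Append the jobs in index order in all possible ways, keeping after each job one cheapest schedule for each vector of loads. Let $R$ be a cheapest full schedule obtained.
\item Restore the true processing times in $R$. From the front of each machine, remove small jobs until their total processing time reaches $n\Delta$ or no small job is left there.
\item Insert the removed jobs into $M_1$, keeping its jobs in index order, and return the result.
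\end{enumerate}

\begin{theorem}\label{thm:general}
For $P_m, e_{i\le m_1,k}\ge e_0\mid\mid\sum C_j$ with $m_1\ge1$ and $\epsilon\in(0,1]$, Algorithm~3 returns a schedule of cost at most $(1+\epsilon)\OPT$ in time $O\bigl(m^dn^{3m}(m+\tilde n)\bigr)$, where $d=\lceil4m^2/(\epsilon e_0)\rceil$.
\end{theorem}

\begin{proof}
We may assume that $n>d$. Rounding preserves the order of the processing times, and the completion times of later jobs depend on a partial schedule only through its loads. So $R$ is optimal for the rounded instance, and its rounded cost is at most $\OPT$.

After Step~4, no remaining job has a larger position than its rounded position in $R$. Indeed, on each machine either the removed work covers the rounding loss, which is less than $n\Delta$, or only unrounded jobs remain. The remaining jobs thus cost at most $\OPT$.

Let $w_j=\sum_{k=1}^n\min\{p_j,p_k\}$. Then $w_j$ is nondecreasing in $j$, and $p_j\le w_j\le np_j$. Carry out the insertions of Step~5 one at a time. By \eqref{eq:F}, an inserted job $j$ completes by $(p_1+\cdots+p_j)/e_0$ and delays at most $n-j$ jobs by at most $p_j/e_0$ each. It therefore adds at most $w_j/e_0$ to the cost.

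The last job removed from a machine has $w_j\le w_s$. The other jobs removed from that machine have total processing time less than $n\Delta$, so their values $w_j$ sum to at most $n^2\Delta=p_s\le w_s$. Hence Step~5 adds at most $2mw_s/e_0$ in total. In any schedule, the $j$-th earliest completion time is at least $(p_1+\cdots+p_j)/m$, and so
\[
d\,w_s\le\sum_{j=1}^n w_j\le2\sum_{j=1}^n(p_1+\cdots+p_j)\le2m\,\OPT .
\]
The added cost is thus at most $4m^2\OPT/(d\,e_0)\le\epsilon\,\OPT$.

For the running time, the rounded load of the small jobs on a machine is a multiple of $\Delta$ below $n^3\Delta$. In a given iteration of Step~3, a load vector is determined by $m-1$ of these multiples and the assignment of at most $d$ other jobs. Each of the $n$ iterations therefore keeps at most $m^dn^{3(m-1)}$ schedules. Extending them, and sorting the extensions to find equal load vectors, stays within the stated bound.
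\end{proof}

\section{Conclusions}

For a constant number of machines, all but one with sharing ratios at least $e_0$, the approximation scheme for the total completion time rests on one observation: a round of pruning increases the best attainable cost by a factor of at most $1+\delta/e_0$. We also showed that one machine with this lower bound suffices for a polynomial time approximation scheme under either objective. The running times of Algorithms~1 and~3 are exponential in $1/\epsilon$, so Theorem~\ref{thm:general} does not replace Theorem~\ref{thm:main}. Our results do not address the total completion time when the number of machines is part of the input.

\begin{thebibliography}{99}

\bibitem{fhz22} B. Fu, Y. Huo, H. Zhao, Multitasking scheduling with shared processing, arXiv:2204.01859 (2022). Journal version: Naval Research Logistics 71 (2024) 595--608.

\bibitem{fhz22b} B. Fu, Y. Huo, H. Zhao, Streaming algorithms for multitasking scheduling with shared processing, arXiv:2204.01970 (2022).

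\bibitem{fhz22c} B. Fu, Y. Huo, H. Zhao, Streaming approximation scheme for minimizing total completion time on parallel machines subject to varying processing capacity, arXiv:2204.01976 (2022).

\bibitem{g69} R. L. Graham, Bounds on multiprocessing timing anomalies, SIAM Journal on Applied Mathematics 17 (1969) 416--429.

\bibitem{hll16} N. G. Hall, J. Y.-T. Leung, C.-L. Li, Multitasking via alternate and shared processing: Algorithms and complexity, Discrete Applied Mathematics 208 (2016) 41--58.

\bibitem{hklos14} N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, SIAM Journal on Discrete Mathematics 28 (2014) 1725--1796.

\bibitem{hbrtv19} A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten, One-exact approximate Pareto sets, arXiv:1908.10561 (2019).

\bibitem{ik75} O. H. Ibarra, C. E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, Journal of the ACM 22 (1975) 463--468.

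\bibitem{mv18} N. Megow, J. Verschae, Dual techniques for scheduling on a machine with varying speed, SIAM Journal on Discrete Mathematics 32 (2018) 1541--1571.

\bibitem{s76} S. Sahni, Algorithms for scheduling independent tasks, Journal of the ACM 23 (1976) 116--127.

\bibitem{w00} G. J. Woeginger, When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, INFORMS Journal on Computing 12 (2000) 57--74.

\end{thebibliography}

\end{document}
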